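# THE EXACT STEP-SIZE CONDITION, OVER ALL BANACH SPACES, FOR PERTURBED MANN ITERATION OF LIPSCHITZ STRONGLY ACCRETIVE SYSTEMS OF VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study systems of $n$ variational inclusions in arbitrary real Banach spaces. The multi-valued parts are $m$-accretive, and each single-valued part is Lipschitz continuous and strongly accretive in its own variable. We prove that the Mann type perturbed algorithm converges for all spaces, all systems with given constants and all graph convergent perturbations if and only if a certain $n\times n$ matrix has spectral radius less than one. The diagonal of this matrix is given by an extremal problem of Landau–Kolmogorov type. Its value is the best Lipschitz constant of $I-\rho F$, over all Banach spaces, for $\alpha$-strongly accretive, $\beta$-Lipschitz mappings $F$.

If $\alpha/\beta\ge\sqrt3/2$, this constant equals the Hilbert space value $\sqrt{1-2\rho\alpha+\rho^2\beta^2}$ for $0<\rho\le1/\beta$, and it is less than one exactly for $0<\rho<2\alpha/\beta^2$. If $\alpha/\beta\le1/15$ and $0<\rho<2\alpha/\beta^2$, it strictly exceeds the Hilbert space value, though by at most $\rho^2\alpha^2$.

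**Keywords:** System of variational inclusions; $m$-accretive mapping; Mann type perturbed iterative algorithm; graph convergence; stability; sharp contraction constant.

**AMS Subject Classifications:** 47H06, 47J22, 47J25, 49J40, 26D10

## 1. Introduction

Variational inequalities, which go back to Stampacchia and Fichera, lead naturally to inclusions $0\in F(x)+M(x)$ with $F$ single-valued and $M$ multi-valued. Models with several interacting agents lead to systems of such problems, see Pang [14]. The basic numerical method combines a forward step $I-\rho F$ with the proximal-point mapping of $M$. In its perturbed form, studied for example by Adly [1], the mapping $M$ is replaced by a graph convergent sequence.

Outside Hilbert spaces, systems are usually treated by means of Xu's inequality [18] for $q$-uniformly smooth spaces, see for example [10, 15]. For two inclusions, Khan [10, Theorems 1–3] obtained existence and uniqueness of a solution, together with convergence and stability of a Mann type perturbed algorithm. In the notation of Section 2, and with misprints corrected, his condition is

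$$l_1+\rho_2\sigma_{21}<1,\quad l_2+\rho_1\sigma_{12}<1,\qquad l_i=(1-q_i\rho_i\alpha_i+c_{q_i}\rho_i^{q_i}\beta_i^{q_i})^{1/q_i}.\tag{1}$$

It depends on the smoothness constants $q_i,c_{q_i}$, and it is only sufficient.

For a single Lipschitz strongly accretive equation, small steps are known to converge in any Banach space, see Liu [12]. The work closest to ours is due to Jafarpour, Davydov, Proskurnikov and Bullo [6, 7]. For an arbitrary norm on $\mathbb R^d$, they proved in [6, Lemma 19] that

$$\operatorname{Lip}(I-\rho F)\le e^{-\rho\alpha}+e^{\rho\beta}-1-\rho\beta\tag{2}$$

when $F$ is $\alpha$-strongly accretive and $\beta$-Lipschitz.

In this paper we determine the exact condition for the class of all Banach spaces. For $0<\tau\le1$ and $s\ge0$, put $h(\tau,s)=\sqrt{1-2s\tau+s^2}$ and

$$\Lambda(\tau,s)=\sup\{f(0)+sf'(0):\ f\in C^\infty[0,\infty),\ |f^{(m)}(t)|\le e^{-\tau t}\text{ for all }m\ge0,\ t\ge0\}.\tag{3}$$

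Let $K$ be the matrix with diagonal entries $\Lambda(\alpha_i/\beta_i,\rho_i\beta_i)$ and off-diagonal entries $\rho_i\sigma_{ij}$, and let $r(K)$ be its spectral radius. For systems satisfying the Lipschitz and accretivity hypothesis (H) below, we prove the following.

- If $r(K)<1$, there is a unique solution, and the algorithm converges and is stable under summable errors (Theorems 1 and 2).
- If $r(K)\ge1$, then for every choice of Mann parameters the algorithm fails for some spaces, some linear system and some graph convergent perturbation (Theorem 3).
- If $\tau\ge\sqrt3/2$, then $\Lambda=h$ for $0<s\le1$ and for $s=2\tau$ (Theorem 4).
- If $\tau\le1/15$, then $\Lambda>h$ for $0<s<2\tau$ (Theorem 5).

The constant $\Lambda$ is smaller than the bound (2) for every $\rho>0$. For instance, let $\alpha/\beta=0.9$. The bound (2) is never below $0.78$, and it exceeds $1$ once $\rho\beta\ge0.9$. The exact range is $\rho\beta<1.8$, and the best contraction factor is $\sqrt{0.19}<0.44$.

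Several tools are borrowed. Passing from a nonlinear mapping to its derivatives is the method of [6, 7], and smoothing by infinite convolution is standard, see [8]. The translation of operator norm problems into extremal problems for functions comes from Bollobás [4] and Crabb, Duncan and McGregor [5]. The upper estimate in Lemma 1 is Landau's argument [11]. Theorem 4 is reminiscent of Sinclair's theorem on Hermitian elements [17], but its hypotheses and proof are different. The solvability condition in Theorem 1(b) is the familiar M-matrix condition, compare [16]. Existence under that condition can also be deduced from Barbu's perturbation theorem [3], and we do not claim it as new.

## 2. System of Variational Inclusions

All Banach spaces are real.

**Definition 1.** Let $X$ be a Banach space.

(i) A mapping $M:X\to2^X$ is *accretive* if $\|x-y+t(u-v)\|\ge\|x-y\|$ for all $u\in Mx$, $v\in My$ and $t>0$. It is *$m$-accretive* if, in addition, $I+\rho M$ is onto for all $\rho>0$. Its proximal-point mapping $J^M_\rho=(I+\rho M)^{-1}$ is then nonexpansive.

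(ii) A mapping $F:X\to X$ is *$\alpha$-strongly accretive* if

$$\|x-y+t(Fx-Fy)\|\ge(1+t\alpha)\|x-y\|\qquad(x,y\in X,\ t>0).\tag{4}$$

By Kato's lemma [9], these notions agree with those defined through duality mappings.

Let $E_1,\dots,E_n$ be Banach spaces and let $E=\prod_iE_i$. Let $F_i:E\to E_i$ and $M_i:E_i\to2^{E_i}$ be given, and let $g_i:E_i\to E_i$ be onto. The system of general variational inclusions (SGVI) asks for $x\in E$ such that

$$0\in F_i(g_1x_1,\dots,g_nx_n)+M_i(g_ix_i),\qquad i=1,\dots,n.\tag{5}$$

Its solutions are the preimages under $(g_1,\dots,g_n)$ of the solutions of the system (SVI)

$$0\in F_i(x)+M_i(x_i),\qquad i=1,\dots,n.\tag{6}$$

The system in [10] is likewise reduced there to (6), by a choice of preimages that presupposes surjectivity of the $g_i$.

Fix constants $0<\alpha_i\le\beta_i$ and $\sigma_{ij}\ge0$ for $j\ne i$. Our standing hypothesis is the following.

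**(H)** Each $M_i$ is $m$-accretive. Each $F_i$ is $\alpha_i$-strongly accretive in $x_i$ when the other variables are fixed, and

$$\|F_i(x)-F_i(y)\|\le\beta_i\|x_i-y_i\|+\sum_{j\ne i}\sigma_{ij}\|x_j-y_j\|\qquad(x,y\in E).$$

**Definition 2.** A linear operator $A$ on a Banach space is *$\tau$-admissible* if $\|A\|\le1$ and $\|e^{-tA}\|\le e^{-\tau t}$ for all $t\ge0$.

Such an operator is $\tau$-strongly accretive, since $(I+tA)^{-1}=\int_0^\infty e^{-y}e^{-ytA}\,dy$ has norm at most $(1+t\tau)^{-1}$.

Let $Z_\tau$ be the Banach space of all $f\in C^\infty[0,\infty)$ with

$$\|f\|=\sup_{m\ge0,\ t\ge0}e^{\tau t}|f^{(m)}(t)|<\infty .$$

The operator $Df=-f'$ has norm at most $1$ on $Z_\tau$, and Taylor's formula gives $e^{-tD}f=f(\cdot+t)$. Hence $D$ is $\tau$-admissible.

**Lemma 1.** *The number $\Lambda(\tau,s)$ is the largest value of $\|I-sA\|$ over all $\tau$-admissible operators $A$. The supremum in (3) is attained at a unit vector of $Z_\tau$. Moreover,*

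$$h(\tau,s)\le\Lambda(\tau,s)\le e^{-s\tau}+\frac{e^{-s\tau}-1+s\tau}{\tau^2}\le1-s\tau+\frac{1+\tau^2}{2}s^2,\tag{7}$$

*and $\Lambda(\tau,s)\le h(\tau,s)+s^2\tau^2$ for $s\le2\tau$.*

**Proof.** Let $A$ be $\tau$-admissible. For a unit vector $x$ and a unit functional $\phi$, the function $f(t)=\phi(e^{-tA}x)$ is allowed in (3). Hence $\|I-sA\|\le\Lambda$. Conversely, $\|(I-sD)f\|\ge f(0)+sf'(0)$ on $Z_\tau$, so $\|I-sD\|=\Lambda$.

The supremum in (3) is attained by the Arzelà–Ascoli theorem and a diagonal argument. If $\Lambda>0$, a maximizer has norm one by homogeneity. If $\Lambda=0$, the unit vector $e^{-\tau t}$ is a maximizer.

The rotation of the Euclidean plane through the angle $\arccos\tau$ is $\tau$-admissible, which gives $h\le\Lambda$. The upper bounds in (7) follow from

$$f(0)+sf'(0)=f(s)-\int_0^s(s-t)f''(t)\,dt$$

and from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Finally, the last member of (7) equals $h+\frac12(1-h)^2+\frac12s^2\tau^2$, and $1-s\tau\le h\le1$ when $s\le2\tau$. ∎

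Clearly $\Lambda$ is convex in $s$ and nonincreasing in $\tau$, and $\Lambda(\tau,0)=1$. We now pass to nonlinear mappings.

**Lemma 2.** *Let $X$ be a Banach space, and let $F:X\to X$ be $\alpha$-strongly accretive and $\beta$-Lipschitz. Then $\operatorname{Lip}(I-\rho F)\le\Lambda(\alpha/\beta,\rho\beta)$ for every $\rho>0$.*

**Proof.** By scaling we may assume $\beta=1$, and we write $\alpha=\tau$, $\rho=s$. Let $x\ne y$, $v=Fx-Fy$ and $\varepsilon>0$. Applying (4) to the points $x-\varepsilon v$ and $y$, we get

$$(1+\varepsilon\tau)\|x-y-\varepsilon v\|\le\|x-y+\varepsilon(F(x-\varepsilon v)-Fx)\|\le(1+\varepsilon^2)\|x-y\|.$$

Thus

$$\operatorname{Lip}F\le1,\qquad\operatorname{Lip}(I-\varepsilon F)\le\frac{1+\varepsilon^2}{1+\varepsilon\tau}\quad(\varepsilon>0).\tag{8}$$

Fix $x\neq y$. Repeatedly adjoining images under $F$ and taking closed linear spans, we obtain a separable closed subspace that contains $x,y$ and is invariant under $F$. So we may assume that $X$ is the closed span of unit vectors $e_1,e_2,\dots$.

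Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $[-1,1]$. For $\delta>0$ put

$$\delta_m=2^{-m}\delta,\qquad\xi=\sum_m\delta_m\xi_me_m,\qquad F_\delta(z)=\mathbb E\,F(z+\xi).$$

Then $\|F_\delta z-Fz\|\le\delta$ for all $z$, and $F_\delta$ satisfies (8). Integrating first in $\xi_m$, we see that $F_\delta$ has the directional derivative

$$\partial_{e_m}F_\delta(z)=\frac1{2\delta_m}\,\mathbb E\,[F(z+\xi'+\delta_me_m)-F(z+\xi'-\delta_me_m)],\qquad\xi'=\xi-\delta_m\xi_me_m .$$

This derivative is continuous in $z$. Hence, at each $z$, the directional derivative exists and is linear on the linear span of the $e_m$. The difference quotients are $1$-Lipschitz in the direction, so $F_\delta$ has a Gâteaux derivative $A_z$ at every $z$.

The linear operator $A_z$ inherits (8). Therefore

$$\|e^{-tA_z}\|=\lim_{N\to\infty}\|(I-tA_z/N)^N\|\le e^{-\tau t},$$

and $A_z$ is $\tau$-admissible. By Lemma 1 and the mean value inequality, $\operatorname{Lip}(I-sF_\delta)\le\Lambda(\tau,s)$. Letting $\delta\to0$ gives the required inequality at $x,y$. ∎

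### 2.1. Existence of Solution

For step sizes $\rho_i>0$ put $\tau_i=\alpha_i/\beta_i$ and $s_i=\rho_i\beta_i$. Define nonnegative matrices $K$ and $\Gamma$ by

$$K_{ii}=\Lambda(\tau_i,s_i),\quad K_{ij}=\rho_i\sigma_{ij},\qquad\Gamma_{ii}=0,\quad\Gamma_{ij}=\sigma_{ij}/\alpha_i\qquad(j\ne i).$$

The solutions of SVI (6) are the fixed points of the mapping $Q:E\to E$ given by

$$(Qx)_i=J^{M_i}_{\rho_i}(x_i-\rho_iF_i(x)).$$

**Theorem 1.** *(a) Let (H) hold and let $r(K)<\kappa<1$. There are weights $w_i>0$, depending only on $K$ and $\kappa$, such that $Q$ is a $\kappa$-contraction for the norm $\|x\|_*=\sum_iw_i\|x_i\|$. Hence SVI (6) has a unique solution. SGVI (5) has a solution, which is unique if all the $g_i$ are one-to-one.*

*(b) If $r(\Gamma)<1$, then $r(K)<1$ whenever*

$$0<\rho_i<\frac{2(1-r(\Gamma))\,\alpha_i}{\alpha_i^2+\beta_i^2},\qquad i=1,\dots,n.\tag{9}$$

*(c) If $r(\Gamma)\ge1$, some system (6) satisfying (H), with all $E_i=\mathbb R$, has no solution.*

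**Proof.** (a) Change the $i$-th variable first and the other variables afterwards. Lemma 2 and (H) then give

$$\|(Qx)_i-(Qy)_i\|\le\sum_jK_{ij}\|x_j-y_j\|.$$

The positive vector defined by $w^T=\sum_{m\ge0}\kappa^{-m}\mathbf 1^TK^m$ satisfies $w^TK\le\kappa w^T$. So $Q$ is a $\kappa$-contraction, and the Banach contraction principle applies.

(b) Choose $\gamma\in(r(\Gamma),1)$ such that (9) still holds with $\gamma$ in place of $r(\Gamma)$. The positive vector $v=\sum_{m\ge0}\gamma^{-m}\Gamma^m\mathbf 1$ satisfies $\Gamma v\le\gamma v$. By (7),

$$(Kv)_i\le\Big[1-(1-\gamma)\rho_i\alpha_i+\tfrac12\rho_i^2(\alpha_i^2+\beta_i^2)\Big]v_i<v_i .$$

Hence $r(K)<1$.

(c) Take $M_i=0$ and $F_i(x)=\alpha_i(x_i-1)-\sum_{j\ne i}\sigma_{ij}|x_j|$. A solution would satisfy $x=\Gamma|x|+\mathbf 1$, so $x\ge0$. For a left Perron vector $w\ge0$ of $\Gamma$, this gives $w^Tx=r(\Gamma)w^Tx+w^T\mathbf 1>w^Tx$, which is impossible. ∎

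**Remark 1.** Xu's inequality $\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+c_q\|y\|^q$, applied with $y=-\rho_i\alpha_ix$, gives $l_i\ge1-\rho_i\alpha_i$. Thus (1) implies $\sigma_{12}\sigma_{21}<\alpha_1\alpha_2$, which is the condition $r(\Gamma)<1$. Theorem 1 therefore contains [10, Theorem 1].

### 2.2. Convergence and Stability of the Mann Type Perturbed Algorithm

**Definition 3** [2]. A sequence of $m$-accretive mappings $M^k$ is *graph convergent* to an $m$-accretive mapping $M$ if, whenever $u\in Mx$, there are $u_k\in M^kx_k$ with $x_k\to x$ and $u_k\to u$.

In that case $J_\rho^{M^k}z\to J_\rho^Mz$ for every $z$. Indeed, writing $z=x+\rho u$ with $u\in Mx$, we have $\|J^{M^k}_\rho z-x_k\|\le\|z-x_k-\rho u_k\|\to0$.

**Lemma 3** [13]. *Let $a_k,b_k,c_k\ge0$ and $t_k\in[0,1]$ satisfy $a_{k+1}\le(1-t_k)a_k+t_kb_k+c_k$. If $\sum t_k=\infty$, $b_k\to0$ and $\sum c_k<\infty$, then $a_k\to0$.*

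The following is the algorithm of [10], written for $n$ inclusions.

**Algorithm 1.** Let $\lambda_k\in[0,1]$ with $\sum_k\lambda_k=\infty$. For each $i$, let $M_i^k$ be $m$-accretive mappings graph convergent to $M_i$. Given $x^0\in E$, compute

$$x^{k+1}=(1-\lambda_k)x^k+\lambda_kQ_kx^k,\qquad(Q_kx)_i=J_{\rho_i}^{M_i^k}(x_i-\rho_iF_i(x)).$$

**Theorem 2 (Convergence and stability).** *Let (H) hold, let $r(K)<1$, and let $x^*$ be the solution of SVI (6). Then Algorithm 1 converges strongly to $x^*$. More generally, for any sequence $(y^k)$ in $E$ put*

$$\delta_k=\|y^{k+1}-(1-\lambda_k)y^k-\lambda_kQ_ky^k\|_* .$$

*If $\sum\delta_k<\infty$, then $y^k\to x^*$. If $y^k\to x^*$, then $\delta_k\to0$.*

**Proof.** By Theorem 1(a), all the $Q_k$ are $\kappa$-contractions for the same norm. Graph convergence gives $\varepsilon_k=\|Q_kx^*-x^*\|_*\to0$. With $a_k=\|y^k-x^*\|_*$ we have

$$a_{k+1}\le(1-(1-\kappa)\lambda_k)a_k+\lambda_k\varepsilon_k+\delta_k,\qquad\delta_k\le a_{k+1}+a_k+\varepsilon_k .$$

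The first inequality and Lemma 3 give the convergence statements. The second inequality gives the last statement. ∎

### 2.3. Necessity of the Convergence Criterion

**Theorem 3.** *Fix constants $\alpha_i,\beta_i,\sigma_{ij},\rho_i$ with $r(K)\ge1$, and fix any sequence $(\lambda_k)$ allowed in Algorithm 1. There exist Banach spaces $E_i$, linear mappings $F_i$ satisfying (H) with $M_i=0$, $m$-accretive mappings $M_i^k$ graph convergent to $0$, and a point $x^0$, for which the sequence generated by Algorithm 1 has no convergent subsequence.*

**Proof.** Put $r=r(K)$, and choose $v\ge0$, $v\ne0$, with $Kv=rv$. By Lemma 1 there are unit vectors $f_i\in Z_{\tau_i}$ with $f_i(0)+s_if_i'(0)=K_{ii}$. Choose unit functionals $\phi_i$ with $\phi_i(f_i)=1$. Let $d_i(t)=e^{-\tau_it}$, which is a unit vector of $Z_{\tau_i}$. Let $\pi_0f=f(0)$, which is a functional of norm one.

*The system.* Let $E_i=\ell_1(Z_{\tau_i})$, with elements written $(z(l))_{l\ge0}$. Define

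$$F_i(x)(l)=\beta_iDx_i(l)-\sum_{j\ne i}\sigma_{ij}\,\phi_j(x_j(l))\,d_i .$$

The operator $D$, acting coordinatewise, is $\tau_i$-admissible on $E_i$. Hence (H) holds.

*Auxiliary numbers.* Put $m_0=0$ and $c_{0,0}=1$. Suppose that $m_k\le k$ and numbers $c_{k,l}\ge0$ for $m_k\le l\le k$ have been defined. Set

$$\mu_k=\sum_{l=m_k}^kc_{k,l},\qquad c_{k+1,l}=(1-\lambda_k)c_{k,l}\quad(m_k\le l\le k),\qquad c_{k+1,k+1}=\lambda_kr\mu_k .$$

Let $m_{k+1}=m_k+1$ if $c_{k+1,m_k}\le2^{-m_k-2}$, and let $m_{k+1}=m_k$ otherwise.

Since $\sum\lambda_k=\infty$, the sequence $(m_k)$ cannot become constant, so $m_k\to\infty$. The new numbers have sum $(1-\lambda_k+\lambda_kr)\mu_k\ge\mu_k$. The terms discarded when $m_k$ increases have total at most $\sum_{m\ge0}2^{-m-2}=1/2$. Therefore $\mu_k\ge1/2$ for all $k$.

*The perturbations.* Define a linear operator $P=P_i^k$ on $E_i$ by

$$(Pz)(l)=\begin{cases}0,&m_k\le l\le k,\\ z(k+1)+\Big(\sum_{j=m_k}^k\pi_0z(j)\Big)f_i,&l=k+1,\\ z(l),&\text{otherwise.}\end{cases}$$

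Then $P^2=P$ and $\|P\|\le1$. Also $P_i^kz\to z$ for every $z$, because $m_k\to\infty$.

Let $M_i^kz=\ker P$ for $z$ in the range of $P$, and let $M_i^kz=\emptyset$ otherwise. For such $z$ and for $u\in\ker P$ we have $\|z\|=\|P(z+tu)\|\le\|z+tu\|$. So $M_i^k$ is accretive. Its proximal-point mapping is $P$ for every $\rho>0$, so it is $m$-accretive. Since $0\in M_i^k(P_i^kz)$, the sequence $(M_i^k)$ is graph convergent to $0$.

*The iterates.* Let $x_i^0=(v_if_i,0,0,\dots)$. We claim that

$$x_i^k(l)=c_{k,l}v_if_i\quad(m_k\le l\le k),\qquad x_i^k(l)=0\quad(l>k).$$

Assume this for $k$, and put $y_i=x_i^k-\rho_iF_i(x^k)$. Then $y_i(l)=0$ for $l>k$. For $m_k\le l\le k$ we have

$$\pi_0y_i(l)=c_{k,l}\Big(K_{ii}v_i+\sum_{j\ne i}\rho_i\sigma_{ij}v_j\Big)=rc_{k,l}v_i .$$

Hence $P_i^ky_i$ vanishes for $m_k\le l\le k$ and for $l>k+1$, and it equals $r\mu_kv_if_i$ at $l=k+1$. This proves the claim for $k+1$.

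Choose $i$ with $v_i>0$. Then $\sum_{l\ge m_k}\|x_i^k(l)\|\ge v_i/2$ for all $k$, while $m_k\to\infty$. So no subsequence converges in $E_i$. ∎

**Remark 2.** Theorems 2 and 3 are exact for the class of all Banach spaces and all graph convergent perturbations. In a particular space the forward steps may have smaller Lipschitz constants. Theorems 1(a) and 2 remain true, with the same proofs, when those constants are placed on the diagonal of $K$.

## 3. Evaluation of the Contraction Constant

### 3.1. Agreement with the Hilbert Space Constant

For real $a$ consider the polynomial $L_a(w)=\cos a+w\sin a$, and put $p(w)=1+w^2$. Then $L_{a+\pi}=-L_a$. Direct multiplication gives

$$L_aL_b=L_{a+b}+p\sin a\sin b,\tag{10}$$

$$L_aL_bL_c=L_{a+b+c}+p\sin a\sin b\sin c\,(w+\cot a+\cot b+\cot c),\tag{11}$$

where (11) requires the three sines to be nonzero.

Fix $0<\theta\le\pi/6$. Put $u=\theta/15$, so that $u\le2^\circ$, and let

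$$S=[26u,30u]\cup[37u,45u]\cup[52u,\pi).$$

The next lemma shows that a strict norm inequality at the single angle $\theta$ spreads to all of $S$.

**Lemma 4.** *Let $T$ be a bounded linear operator with $\|L_\theta(T)\|<1$ and $\|L_\chi(T)\|\le1$ for all $\chi\in S$. Then there is $c>0$ such that*

$$\|L_\chi(T)\|\le1-c\sin^2\chi\qquad(\chi\in S).\tag{12}$$

**Proof.** Call an angle $a$ *strict* if $\|L_a(T)\|<1$. Since $L_{-\delta}=-L_{\pi-\delta}$, we have $\|L_{-\delta}(T)\|\le1$ for $0\le\delta\le\pi-52u$.

*Step 1: a rule that produces strict angles.* Let $a,b\in S\cup\{\theta\}$, with $a$ strict. Let $0\le\varepsilon\le4u$, suppose that $\chi=a+b-\varepsilon$ lies in $S$, and put $\psi=\pi-\chi$. We claim that $\chi$ is strict if either $\varepsilon=0$ or

$$G(a,b,\varepsilon):=\cot\varepsilon-\cot a-\cot b-3\cot(\psi/3)\ge0.\tag{13}$$

Put $P_1=L_aL_bL_{-\varepsilon}$, $P_2=-L_{-\psi/2}^2$ and $P_3=-L_{-\psi/3}^3$. We have $\psi/2\le\pi/2-13u\le\pi-52u$ and $\varepsilon\le\pi-52u$. Therefore

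$$\|P_1(T)\|<1,\qquad\|P_2(T)\|\le1,\qquad\|P_3(T)\|\le1 .$$

By (10) and (11),

$$P_2=L_\chi-p\sin^2(\psi/2),\qquad P_3=L_\chi+p\sin^3(\psi/3)\,\big(w-3\cot(\psi/3)\big).$$

If $\varepsilon=0$, then $P_1=L_\chi+p\sin a\sin b$. Hence

$$L_\chi=\nu P_1+(1-\nu)P_2,\qquad\nu=\frac{\sin^2(\psi/2)}{\sin^2(\psi/2)+\sin a\sin b}\ge\frac{\sin^2\chi}{8}.\tag{14}$$

If $\varepsilon>0$, then (11) gives

$$\frac{P_1-L_\chi}{\sin a\sin b\sin\varepsilon}+\frac{P_3-L_\chi}{\sin^3(\psi/3)}+G(a,b,\varepsilon)\,\frac{P_2-L_\chi}{\sin^2(\psi/2)}=0 .$$

In both cases $L_\chi$ is a convex combination of $P_1,P_2,P_3$ in which $P_1$ has positive weight. This proves the claim.

*Step 2: every angle in $S$ is strict.* We apply the rule with the following choices. The angle $15u=\theta$ is strict by hypothesis, and $26u$ is strict by the first row.

| $\chi$ | $a$ | $b$ | $\varepsilon$ |
|---|---|---|---|
| $[26u,30u]$ | $15u$ | $15u$ | $30u-\chi$ |
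| $[37u,41u]$ | $15u$ | $26u$ | $41u-\chi$ |
| $[60u,63u]$ | $26u$ | $37u$ | $63u-\chi$ |
| $[63u,67u]$ | $26u$ | $\chi-26u$ | $0$ |
| $[41u,45u]\cup[52u,60u]\cup[67u,\pi)$ | $15u$ | $\chi-15u$ | $0$ |

It remains to check (13) in the first three rows. There $\varepsilon\le8^\circ$ and $18^\circ\le\psi/3\le60^\circ$, so

$$\partial G/\partial\varepsilon=\csc^2(\psi/3)-\csc^2\varepsilon<0 .$$

It is thus enough to consider $(a,b,\varepsilon)=(a'u,b'u,e'u)$, where $(a',b',e')$ is $(15,15,4)$, $(15,26,4)$ or $(26,37,3)$.

For these triples, $G$ is nonincreasing in $u\in(0,2^\circ]$. This is clear for the term $-3\cot(\psi/3)$. For the other terms, note that $1\le x^2/\sin^2x\le15/8$ for angles $x$ in $(0,74^\circ]$, measured in radians. The derivative of their sum is therefore at most

$$u^{-2}\Big[-\frac1{e'}+\frac{15}8\Big(\frac1{a'}+\frac1{b'}\Big)\Big]\le u^{-2}\Big[-\frac14+\frac{15}8\cdot\frac2{15}\Big]=0 .$$

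Finally, at $u=2^\circ$ we have

$$\begin{aligned}G(30^\circ,30^\circ,8^\circ)&>7.11-1.74-1.74-3.26>0,\\ G(30^\circ,52^\circ,8^\circ)&>7.11-1.74-0.79-4.24>0,\\ G(52^\circ,74^\circ,6^\circ)&>9.51-0.79-0.29-8.25>0.\end{aligned}$$

*Step 3: uniformity.* For $\chi\in[67u,\pi)$, formula (14) with $a=\theta$ gives (12) with $c=(1-\|L_\theta(T)\|)/8$. On the compact set $S\cap[0,67u]$, inequality (12) for some $c>0$ follows from Step 2 and continuity. ∎

**Theorem 4.** *Let $\sqrt3/2\le\tau\le1$. Then $\Lambda(\tau,s)=h(\tau,s)$ for $0<s\le1$ and for $s=2\tau$. Consequently, $\Lambda(\tau,s)<1$ if and only if $0<s<2\tau$.*

**Proof.** First let $\tau=\cos\theta$ with $0<\theta\le\pi/6$, and let $A$ be $\tau$-admissible. Put $H=(A-\tau I)/\sin\theta$. Then $L_\theta(H)=A$ and $\|e^{-tH}\|\le1$ for $t\ge0$. Consider the closed set

$$\Omega=\{\eta\in[0,1]:\ \|L_\chi(\eta H)\|\le1\text{ for all }\chi\in S\}.$$

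We show that $1\in\Omega$.

All sufficiently small $\eta$ belong to $\Omega$. To see this, note that Taylor's formula, used as in Lemma 1, gives $\|I-tH\|\le1+t^2\|H\|^2/2$ for $t\ge0$. Hence, for $0<\delta\le\pi/4$,

$$\|L_{\pi-\delta}(\eta H)\|\le\cos\delta+\frac{\eta^2\|H\|^2\sin^2\delta}{2\cos\delta}\le1-\Big(\frac12-\eta^2\|H\|^2\Big)\sin^2\delta .$$

On the compact set $S_0=S\cap[0,3\pi/4]$ we have $\max|\cos\chi|<1$, and we use $\|L_\chi(\eta H)\|\le|\cos\chi|+\eta\|H\|$.

Let $\eta=\max\Omega>0$, and suppose that $\eta<1$. For $T=\eta H$ we have

$$\|L_\theta(T)\|=\|(1-\eta)\tau I+\eta A\|\le(1-\eta)\tau+\eta<1 .$$

So Lemma 4 gives (12). Let $\zeta>1$ be close to $1$. By continuity, $\|L_\chi(\zeta T)\|\le1$ for all $\chi\in S_0$. For $\chi\in[3\pi/4,\pi)$, write

$$L_\chi(\zeta T)=R\,L_{\chi'}(T),\qquad R^2=1+(\zeta^2-1)\sin^2\chi,\qquad\cot\chi'=\zeta^{-1}\cot\chi .$$

If $\zeta\le\sqrt3$, then $\chi'\in[2\pi/3,\pi)\subset S$ and $\sin\chi'\ge\sin\chi$. If also $\zeta^2-1\le2c$, it follows that

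$$\|L_\chi(\zeta T)\|\le\Big(1+\tfrac12(\zeta^2-1)\sin^2\chi\Big)(1-c\sin^2\chi)\le1 .$$

Thus $\zeta\eta\in\Omega$ for some $\zeta>1$, which contradicts the maximality of $\eta$. Hence $1\in\Omega$.

Now write $se^{i\theta}-1=he^{i\chi}$, where $h=h(\tau,s)$ and $\chi\in(\theta,\pi)$. Then $I-sA=-hL_\chi(H)$. If $0<s\le1$, then $\chi\ge(\pi+\theta)/2>52u$. If $s=2\tau$, then $\chi=2\theta=30u$. In both cases $\chi\in S$, so $\|I-sA\|\le h$. Lemma 1 now gives $\Lambda=h$.

For $\tau=1$, use $\Lambda(1,s)\le\Lambda(\tau',s)$, let $\tau'\uparrow1$, and use continuity in $s$ at $s=2$.

The last assertion follows from convexity in $s$, because $\Lambda(\tau,0)=\Lambda(\tau,2\tau)=1$ and $\Lambda(\tau,\tau)<1$. ∎

Theorems 2, 3 and 4 together give a criterion in closed form.

**Corollary 1.** *Let $\alpha_i\ge(\sqrt3/2)\beta_i$ for all $i$, and put $h_i=\sqrt{1-2\rho_i\alpha_i+\rho_i^2\beta_i^2}$. Consider the property that Algorithm 1 converges for all Banach spaces, all systems satisfying (H), all graph convergent perturbations and all starting points.*

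*(a) If $n=1$, this property holds if and only if $0<\rho_1<2\alpha_1/\beta_1^2$.*

*(b) If $\rho_i\le1/\beta_i$ for all $i$, it holds if and only if the matrix with diagonal entries $h_i$ and off-diagonal entries $\rho_i\sigma_{ij}$ has spectral radius less than one. For $n=2$ this condition is*

$$(1-h_1)(1-h_2)>\rho_1\rho_2\,\sigma_{12}\sigma_{21}.$$

### 3.2. Failure of the Hilbert Space Constant

Some lower bound on $\tau$ is indispensable for the equality $\Lambda=h$.

**Theorem 5.** *If $0<\tau\le1/15$ and $0<s<2\tau$, then $\Lambda(\tau,s)>h(\tau,s)$.*

**Proof.** Write $\tau=\cos\theta$, $\omega=\sin\theta$, $\varepsilon=\pi/2-\theta<0.07$ and $1-se^{i\theta}=he^{-i\psi}$. Since $0<s<2\tau$, we have $0<\psi<2\varepsilon$. Put $t_0=\psi/\omega<0.15$. For small $\eta>0$, define $z$ in the upper half-plane by

$$z=\tau+3\eta+i\omega_\eta=(1-\eta/4)e^{i\theta_\eta},$$

and put

$$f_\eta(t)=(1+\eta)e^{-\tau t_0}\operatorname{Re}e^{-z(t-t_0)}-\eta e^{-\tau t}.$$

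Then $\omega_\eta=\omega+O(\eta)$ and $\theta_\eta=\theta+O(\eta)$. Moreover,

$$(-1)^me^{\tau t}f_\eta^{(m)}(t)=(1+\eta)(1-\eta/4)^me^{-3\eta(t-t_0)}\cos\big(m\theta_\eta-\omega_\eta(t-t_0)\big)-\eta\tau^m.\tag{15}$$

We show that $\|f_\eta\|\le1+O(\eta^2)$ in $Z_\tau$ by bounding the modulus of (15) in four cases.

(i) If $t\ge t_0+2/3$, the modulus is at most $(1+\eta)e^{-2\eta}+\eta=1+O(\eta^2)$.

(ii) If $m\ge6$, it is at most $(1+\eta)e^{-1.5\eta+0.45\eta}+\eta\tau^6$. This is less than $1$ for small $\eta$.

(iii) Let $1\le m\le5$ and $0\le t\le t_0+2/3$. At $\eta=0$ the argument of the cosine is $m\pi/2-y$, where

$$y=m\varepsilon+\omega(t-t_0)\in[m\varepsilon-\psi,\ 1.1].$$

Thus $|y|<\pi/2$, and $y>0$ when $m$ is even. The argument is therefore never a multiple of $\pi$. By compactness, the modulus of (15) is less than $1$ for small $\eta$.

(iv) Let $m=0$ and $0\le t\le t_0+2/3$, and put $x=t-t_0$. The cosine is positive, so (15) is at least $-\eta$. Since $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$,

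$$e^{-3\eta x}\cos(\omega_\eta x)\le\exp\big(9\eta^2/(2\omega_\eta^2)\big).$$

So (15) is at most $1+O(\eta^2)$.

Next we compute

$$f_\eta(0)+sf_\eta'(0)=(1+\eta)e^{3\eta t_0}\operatorname{Re}\big[(1-sz)e^{i\omega_\eta t_0}\big]-\eta(1-s\tau).$$

The number in square brackets has argument $O(\eta)$ and modulus $h-\eta(3s+s^2/4)/h+O(\eta^2)$. Hence $f_\eta(0)+sf_\eta'(0)=h+\eta\Delta+O(\eta^2)$, where

$$\Delta=h-(1-s\tau)-\frac{s^2}{4h}-3\Big(\frac sh-ht_0\Big).$$

From $h^2=(1-s\tau)^2+s^2\omega^2$ we get $h-(1-s\tau)\ge s^2\omega^2/(2h)$. Also $ht_0\ge h\sin\psi/\omega=s$, so

$$\frac sh-ht_0\le\frac{s(1-h)}h\le\frac{s^2\tau}h .$$

Therefore

$$\Delta\ge\frac{s^2}{h}\Big(\frac{1-\tau^2}2-\frac14-3\tau\Big)>0 .$$

For small $\eta$, the function $f_\eta/\|f_\eta\|$ thus gives a value larger than $h$ in (3). ∎

**Remark 3.** Take two inclusions with the same constants $\alpha,\beta,\rho$, where $\tau=\alpha/\beta$ and $s=\rho\beta$ are as in Theorem 5. Let $\rho\sigma_{12}=\rho\sigma_{21}=\max\{0,1-\Lambda(\tau,s)\}$. These constants satisfy (1) in Hilbert spaces, yet $r(K)\ge1$. By Theorem 3, the Hilbert space condition does not guarantee convergence in all Banach spaces.

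## 4. Conclusion

For systems satisfying (H), the smoothness-dependent sufficient condition (1) has been replaced by the condition $r(K)<1$. It applies to any finite number of inclusions in arbitrary Banach spaces. Over that class it is also necessary for convergence of the perturbed algorithm, whatever Mann parameters are used. The condition has a closed form when $\alpha_i/\beta_i\ge\sqrt3/2$ and $\rho_i\le1/\beta_i$. For all ratios and all $\rho_i\le2\alpha_i/\beta_i^2$, Lemma 1 determines the diagonal entries to within $\rho_i^2\alpha_i^2$.

Three questions are not settled here. We have no closed formula for $\Lambda(\tau,s)$ when $\tau<\sqrt3/2$. We do not know the smallest number that can replace $\sqrt3/2$ in Theorem 4. Finally, the proof of Theorem 3 uses nonconstant perturbations, and the exact criterion for systems with $M_i^k=M_i$ may be weaker.
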